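# Stochastic gradient descent: exact limits of last-iterate analyses via local potential functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much local potential functions can prove about the last iterate of stochastic gradient descent (SGD) in smooth convex minimization. A potential is local if it uses the objective only near a minimizer, the current iterate and the $h$ preceding iterates. It need not be quadratic. Step-sizes are positive and fixed in advance, but otherwise arbitrary, and certificates must hold for all dimensions and all finite noise supports.

For fixed problem parameters and $N\to\infty$ iterations, the best certifiable bound under bounded variance is asymptotic to $\frac{9}{32}(3L\sigma^2R^4/N)^{1/3}$ whenever $h=o(N^{2/3})$. For over-parameterized models, it is asymptotic to $e^{-\pi/\sqrt{12}}LR^2/\sqrt{8N}$ whenever $h=o(N^{1/2})$. Quadratic potentials without memory attain both constants. The exponents $1/3$ and $1/2$ obtained by Taylor and Bach (2019) are therefore the limit of this type of proof, although SGD itself achieves $1/2$ and $1$. We also find the optimal order for every $h\le N$.

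## 1. Introduction

We consider smooth convex problems

$$\min_{x\in\mathbb R^d} f(x),$$

accessed through an unbiased estimate $G(x;i)$ of $f'(x)$, where $i$ is uniform in a finite set $I$. Our object of study is the last iterate $x_N$ of

$$x_{k+1}=x_k-\delta_kG(x_k;i_k),\tag{SGD}$$

with independent indices $i_k$ and deterministic step-sizes $\delta_k>0$.

Taylor and Bach (2019) use semidefinite programming to search for quadratic potentials satisfying $\mathbb E\phi_{k+1}\le\phi_k+e_k$. For (SGD), they prove a rate with exponent $1/3$ under bounded variance (their Section 3.2.2). For over-parameterized models, they report that $1/2$ is the best exponent they could reach (their Section 4). The true exponents are now known to be $1/2$ and $1$.

When the search gives a poor bound, one remedy they suggest is a richer family of potentials. One could add nonlinear terms, higher derivatives or previous iterates, and re-tune the step-sizes for each family. We compute how much these changes can achieve.

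### 1.1. Preliminaries

Let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient, in any finite dimension. Throughout, $f\in\mathcal F_L$ has a minimizer $x_\star$ with value $f_\star$, and $\|x_0-x_\star\|\le R$. We use two noise models.

- **(Var)** Bounded variance: $\mathbb E_i\|G(x;i)-f'(x)\|^2\le\sigma^2$ for all $x$, with $\sigma>0$.
- **(Int)** Interpolation, or over-parameterization: $f=\mathbb E_if_i$ and $G(x;i)=f_i'(x)$, where $f_i\in\mathcal F_L$ and $f_i'(x_\star)=0$ for all $i$.

Asymptotic statements are for $N\to\infty$ with $L,R,\sigma$ fixed. We set

$$C_{\rm var}=\tfrac{9}{32}\,3^{1/3}\approx0.4056,\qquad C_{\rm int}=\tfrac1{\sqrt8}\,e^{-\pi/\sqrt{12}}\approx0.1428.$$

### 1.2. Contributions

Our main results are lower bounds on what can be certified by potentials that inspect the problem near $x_\star$ and $x_{k-h},\dots,x_k$. They hold for all such potentials and all step-size schedules. We match them with explicit potentials, as summarized in Table 1.

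| Noise model | Achieved by SGD | Best certificate, short windows | Best certificate, $0\le h\le N$ |
|---|---|---|---|
| (Var) | $O(N^{-1/2})$ | $\sim C_{\rm var}(L\sigma^2R^4/N)^{1/3}$ if $h=o(N^{2/3})$ | $\Theta(\min\{N^{-1/3},(h+1)^{-1/2}\})$ |
| (Int) | $O(N^{-1})$ | $\sim C_{\rm int}LR^2/\sqrt N$ if $h=o(N^{1/2})$ | $\Theta(\min\{N^{-1/2},(h+1)^{-1}\})$ |

*Table 1: Bounds on $\mathbb Ef(x_N)-f_\star$, optimized over step-sizes. Certificates are in the sense of Definition 1.*

Below the two thresholds, extra memory does not improve even the leading constant. Recovering the true rate takes a window covering a constant fraction of the run. These lower bounds concern a class of proofs, and not the actual error of SGD.

### 1.3. Prior works

**Last iterate of SGD.** The exponent $1/3$ goes back to Moulines and Bach (2011). Faster rates come from comparing iterates that are far apart in time, as in Shamir and Zhang (2013) and Zamani and Glineur (2025). Under (Var), Liu and Zhou (2024) obtained $O(N^{-1/2})$, and Grimmer and Shen (2026) showed that the best schedule has worst-case error $(1+o(1))\sigma R/\sqrt N$. Under (Int), rates $\tilde O(1/N)$ are due to Attia et al. (2025), Garrigos et al. (2025), and Schliserman and Koren (2026).

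**Computer-assisted analyses and their limits.** Automated searches for potentials build on performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017) and on control theory (Lessard et al., 2016). Taylor et al. (2018) allow potentials depending on several consecutive iterates, and Cortild et al. (2025) design potentials for averaged SGD.

The closest observation to ours is that of Rubbens et al. (2025). They find that semidefinite programs over the whole run can improve on the bounds of Taylor and Bach, and attribute this to the prescribed structure of the potential. Goujaud et al. (2023) rule out potentials by exhibiting cycles, in which case the method itself fails to converge. We are not aware of an earlier lower bound covering all local potentials for SGD.

**Tools.** Our adversary is a relative of the resisting oracles of Nemirovski and Yudin (1983), but it only has to respect its recent answers. We use a strict form of smooth convex interpolation (Taylor et al., 2017). Placing successive noise vectors in orthogonal directions is an idea used by Drori and Shamir (2020) and by Grimmer and Shen (2026).

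### 1.4. Organization

Section 2 defines local potentials. Section 3 presents the lower-bound technique and the results for bounded variance. Section 4 treats over-parameterized models, and Section 5 long windows. The longer proofs are in the appendix.

## 2. Local potential functions

A *problem* $\mathcal P$ consists of $d$, $I$, $f$, $x_\star$ and $G$, together with the components $f_i$ when there are any. Fix an integer $h\ge0$ and step-sizes $\delta_0,\dots,\delta_{N-1}$.

The *window* of a sequence $x_{0:k}=(x_0,\dots,x_k)$ is the set of $x_j$ with $j\ge k-h$. The sequence is *admissible* for $\mathcal P$ if the steps inside the window are possible steps of (SGD). That is, for $\max(k-h,0)\le j<k$, there is some $i$ with $x_{j+1}=x_j-\delta_jG(x_j;i)$. Earlier points are unconstrained, since a potential-based proof forgets how its state was reached.

Two problems *agree on* a set if they share $d$, $I$ and $x_\star$, and if their functions $f$, $G(\cdot;i)$ and $f_i$ coincide on a neighborhood of that set and of $x_\star$.

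**Definition 1.** An *$h$-local certificate* for a noise model consists of maps $\phi_k(\mathcal P;x_{0:k})\in\mathbb R\cup\{+\infty\}$ and real constants $A,e_0,\dots,e_{N-1}$. For all problems in the model and all admissible sequences, they satisfy:

1. $\phi_k(\mathcal P;x_{0:k})=\phi_k(\tilde{\mathcal P};x_{0:k})$ if $\mathcal P$ and $\tilde{\mathcal P}$ agree on the window;
2. $\phi_0(\mathcal P;x_0)\le A$ if $\|x_0-x_\star\|\le R$;
3. $\mathbb E_i\,\phi_{k+1}(\mathcal P;x_{0:k},x_k-\delta_kG(x_k;i))\le\phi_k(\mathcal P;x_{0:k})+e_k$;
4. $\phi_N(\mathcal P;x_{0:N})\ge f(x_N)-f_\star$.

The *value* of the certificate is $A+\sum_ke_k$, which bounds $\mathbb Ef(x_N)-f_\star$. We write $\mathcal B_h^{\rm var}(N)$ and $\mathcal B_h^{\rm int}(N)$ for the infimum of this value over all schedules of at most $N$ positive step-sizes and all $h$-local certificates.

The potentials that Taylor and Bach use for SGD are linear combinations of

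$$\|x_k-x_\star\|^2,\qquad\langle f'(x_k);x_k-x_\star\rangle,\qquad\|f'(x_k)\|^2,\qquad f(x_k)-f_\star,$$

and are $0$-local. Definition 1 also allows any nonlinear function of the values and derivatives of every $f_i$ in the window, and of the positions of all past iterates.

## 3. Methodology for lower bounds

### 3.1. Switching between problems

A local potential does not notice a change of problem away from the window. It must therefore also control runs during which the problem keeps changing.

**Proposition 2.** *Let $\mathcal P_0,\dots,\mathcal P_N$ be problems in a noise model, where $\mathcal P_k$ may depend on $i_0,\dots,i_{k-1}$. Let $\|x_0-x_\star\|\le R$, and obtain $x_{k+1}$ by a step of (SGD) on $\mathcal P_k$. Assume that $\mathcal P_{k+1}$ and $\mathcal P_k$ always agree on the window of $x_{0:k+1}$. Then every $h$-local certificate has value at least $\mathbb E[f^{(N)}(x_N)-f_\star]$, where $f^{(N)}$ is the objective of $\mathcal P_N$.*

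**Proof.** If $x_{0:k}$ is admissible for $\mathcal P_k$, then so is $x_{0:k+1}$. By agreement, $x_{0:k+1}$ is also admissible for $\mathcal P_{k+1}$. Hence admissibility holds at every step, and properties 1 and 3 give

$$\mathbb E\phi_{k+1}(\mathcal P_{k+1};x_{0:k+1})=\mathbb E\phi_{k+1}(\mathcal P_k;x_{0:k+1})\le\mathbb E\phi_k(\mathcal P_k;x_{0:k})+e_k.$$

Chain these inequalities and apply properties 2 and 4. ∎

### 3.2. Stochastic smooth convex minimization with bounded variance

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $L,R,\sigma>0$, $N\ge1$ and $h\ge0$,*

$$\mathcal B_h^{\rm var}(N)\ge\min\left\{(1-\varepsilon)\,C_{\rm var}\Big(\frac{L\sigma^2R^4}{N}\Big)^{1/3},\ \frac{c_\varepsilon\sigma R}{\sqrt{h+1}},\ c_\varepsilon LR^2\right\}.$$

*This remains true if certificates only have to handle additive noise, where $G(x;i)-f'(x)$ does not depend on $x$.*

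With additive noise, each $G(\cdot;i)$ is the gradient of a function in $\mathcal F_L$. The lower bound therefore also applies to smooth convex components whose variance is bounded by $\sigma^2$ only at $x_\star$.

The proof is in Appendix B. We first describe it informally, with $L=R=1$.

1. The iterate has a radial coordinate $r_k$, along which the slope is $b_k$. Its objective gap is about $b_kr_k$, and $r_{k+1}=r_k-\delta_kb_k$.
2. The noise moves the iterate by $\sigma\delta_k$ in a new direction, raising the objective by about $\sigma^2\delta_k^2/2$.
3. A fixed convex function would keep a restoring gradient in that direction. The adversary instead lets this component fade, slowly enough that every window remains consistent with convexity. The increase is transferred to the radial slope, so $r_{k+1}(b_{k+1}-b_k)\approx\sigma^2\delta_k^2/2$.
4. Whatever the schedule, Cauchy–Schwarz gives $2\sigma(1-\sqrt{r_N})\lesssim\sqrt{2Nb_N^3/3}$. Thus $(b_Nr_N)^3\gtrsim6r_N^3(1-\sqrt{r_N})^2\sigma^2/N$. The adversary arranges that $r_N=9/16$, which yields $C_{\rm var}$.

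The constant is attained by the potentials

$$\phi_k=d_k(f(x_k)-f_\star)+\tfrac{c_k}2\|x_k-x_\star\|^2.\tag{Pot}$$

**Theorem 4.** *Under (Var), there are step-sizes and $0$-local certificates of the form (Pot) with value $(C_{\rm var}+o(1))(L\sigma^2R^4/N)^{1/3}$.*

The proof is in Appendix C. It uses a decreasing sequence $c_k$ and step-sizes following the profile $(4-t)t^{-1/3}$, with $t\approx k/N$. For comparison, the bound of Taylor and Bach with its best constant step-size has leading constant $3/4$.

## 4. Application to over-parameterized models

Under (Int), the noise vanishes with the objective gap, and every component must be smooth and convex. The adversary of Section 3 adapts to these constraints, with a nonlinear radial profile in place of $r$.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $L,R>0$, $N\ge1$ and $h\ge0$,*

$$\mathcal B_h^{\rm int}(N)\ge LR^2\min\left\{\frac{(1-\varepsilon)\,C_{\rm int}}{\sqrt N},\ \frac{c_\varepsilon}{h+1}\right\}.$$

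**Theorem 6.** *Under (Int), there are step-sizes and $0$-local certificates of the form (Pot) with value $(C_{\rm int}+o(1))LR^2/\sqrt N$.*

The proofs are in Appendices B and C. They show that the exponent $1/2$ reported by Taylor and Bach is optimal among local certificates that hold for every $|I|$ and have $h=O(\sqrt N)$. Since (Int) implies $\mathbb E_i\|G(x;i)\|^2\le2L(f(x)-f_\star)$, Theorem 5 also applies under their weak growth condition.

## 5. Long windows

The terms involving $h$ in Theorems 3 and 5 have the right order. To see this, we write the known last-iterate argument as a potential. The moving comparison point is due to Zamani and Glineur (2025), and linearly decaying steps for SGD appear in Defazio et al. (2023) and Liu and Zhou (2024). We claim no novelty for this technique.

**Proposition 7.** *If $h\ge N$, then $\mathcal B_h^{\rm var}(N)\le16LR^2/N+8\sigma R/\sqrt N$ and $\mathcal B_h^{\rm int}(N)\le16LR^2/N$.*

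The proof is in Appendix D.

**Corollary 8.** *The last two columns of Table 1 hold, the last one uniformly over $0\le h\le N$.*

**Proof.** For short windows and fixed $\varepsilon$, the first term attains the minimum in Theorems 3 and 5 once $N$ is large. Theorems 4 and 6 give matching upper bounds, since a $0$-local certificate is also $h$-local.

For general $h$, Theorems 3 and 5 with $\varepsilon=1/2$ give the lower bounds. For the upper bounds, use Theorems 4 and 6, or, when $h\ge1$, Proposition 7 with $h$ iterations. ∎

Up to constants, the best local analysis thus either ignores its window or shortens the run until it fits inside the window.

## 6. Conclusion

With windows below the thresholds of Table 1, the quadratic family of Taylor and Bach is already asymptotically optimal among all local potentials for SGD. The polynomial gap to the true rates is caused by locality.

**Leaving the class.** The proof of Proposition 7 also works with a potential that evaluates $f$ at one extra point, a weighted average of $x_\star$ and all past iterates. One well-chosen auxiliary point is therefore more useful than $o(N)$ recent iterates. Automated searches should include such points even when the algorithm does not use them.

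**Open cases.** We have not determined the constants once $h$ reaches the thresholds. Our constructions use a dimension and an index set of size much larger than $N^2$, so they do not cover certificates specialized to small $d$ or $|I|$. They also do not cover potentials that evaluate $f$ at a few widely spaced past iterates.

## Appendix A. Guide to the appendix

Appendix B proves the two lower bounds together. Appendix C proves the matching upper bounds, and Appendix D proves Proposition 7.

**Scaling.** For $\ell>0$, replace $f(x)$ by $f(\ell x)/(L\ell^2)$, $G(x;i)$ by $G(\ell x;i)/(L\ell)$, and $\delta_k$ by $L\delta_k$. This turns $(L,R,\sigma)$ into $(1,R/\ell,\sigma/(L\ell))$ and divides certificate values by $L\ell^2$. We therefore take $L=1$.

**Auxiliary functions.** For $\theta\in[1/3,1]$, let

$$w=1+3\theta^2,\qquad q=1+6\theta-3\theta^2,\qquad K(\theta)=\exp\!\Big(\sqrt3\big(\arctan(\sqrt3\theta)-\tfrac\pi3\big)\Big).$$

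Then $q>0$, $K'/K=3/w$, $K(1)=1$ and $K(1/3)=e^{-\pi/\sqrt{12}}$. Moreover, $\frac{d}{d\theta}\frac{1-\theta}{w}=-q/w^2$.

## Appendix B. Proofs of Theorems 3 and 5

The claimed bounds are nonincreasing in $N$, so we may fix a schedule of exactly $N$ steps. Put $H=h+1$. We take $\varepsilon$ smaller than an absolute constant and scale so that $R=1+\varepsilon$. All constants hidden in $O(\cdot)$ in this appendix are absolute.

### B.1. Interpolation by locally affine functions

For triples $(x_i,g_i,F_i)$ and $(x_j,g_j,F_j)$, define

$$\Gamma_{ij}=F_i-F_j-\langle g_j;x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2.$$

Call a triple *null* if $g_i=0$ and $F_i=0$. Two triples are *compatible* if both are null, or if $\Gamma_{ij}>0$ and $\Gamma_{ji}>0$.

**Lemma 9.** *Given finitely many pairwise compatible triples, there is $f\in\mathcal F_1$ that equals $F_i+\langle g_i;x-x_i\rangle$ in a neighborhood of each $x_i$.*

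**Proof.** Let $\ell_j(y)=F_j+\langle g_j;y-x_j\rangle+\frac12\|g_j\|^2$ and $\ell=\max_j\ell_j$. We have $\ell_i(x_i-g_i)-\ell_j(x_i-g_i)=\Gamma_{ij}$, and all null triples give the same affine function. Hence $\ell=\ell_i$ near $x_i-g_i$.

The Moreau envelope $f(x)=\min_y\{\ell(y)+\frac12\|x-y\|^2\}$ belongs to $\mathcal F_1$. For $x$ near $x_i$, the minimum is attained at $y=x-g_i$, which gives the stated value. ∎

### B.2. Radial profiles

We specify a number $\rho$, positive functions $\Phi,\chi$ on $[\rho,1]$, and a noise scale $s(b)$.

Under (Var), let $\rho=9/16$, $\Phi(r)=r$, $\chi=1$ and $s(b)=\sigma$. In this case we set $\theta=0$.

Under (Int), let $s(b)=\sqrt{(1-\varepsilon)b}$, and use the parameter $\theta\in[1/3,1]$ to define

$$r^2=\frac{2\theta(1+\theta)^2}{w^{3/2}}K,\qquad\Phi=\sqrt{\theta/w}\;K,\qquad\chi=\sqrt{2\theta\Phi}.$$

Differentiation gives

$$\frac{d\log r}{d\theta}=\frac{q}{2\theta(1+\theta)w},\qquad\frac{d\log\Phi}{d\theta}=\frac q{2\theta w}.$$

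So $r$ increases from $\rho:=r(1/3)$ to $r(1)=1$, and we view $\theta,\Phi,\chi$ as functions of $r$.

In both models, $r\Phi'(r)=(1+\theta)\Phi(r)$. The functions $\Phi,\Phi',\chi$ are Lipschitz and bounded above and below by positive constants. Extend each of these three functions to $r>1$ by its value at $1$. This extension is only needed until we prove $r_0\le1$. Let

$$\Psi(r)=\int_\rho^r\frac{\chi}{\Phi'\sqrt\Phi}.$$

Under (Int), $d\Psi=\sqrt2\,q\,w^{-2}d\theta$. Therefore

$$\big(\Psi(1),\Phi(\rho)\big)=\begin{cases}\big(\tfrac12,\ \tfrac9{16}\big)&\text{under (Var)},\\[3pt] \big(\tfrac1{\sqrt2},\ \tfrac12e^{-\pi/\sqrt{12}}\big)&\text{under (Int)}.\end{cases}\tag{1}$$

Let $\bar b>0$ be the largest number satisfying

$$\bar b\le\varepsilon^4,\qquad\frac{\sqrt H\,\bar b}{s(\bar b)}\le\varepsilon^4,\qquad2N\int_0^{\bar b}\frac{b^2}{s(b)^2}\,db\le(1-\kappa\varepsilon)\Psi(1)^2,\tag{2}$$

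where $\kappa$ is an absolute constant chosen in Lemma 10.

### B.3. Scalar sequences

Starting from $r_N=\rho$ and $b_N=\bar b$, we construct $r_k$, $b_k\ge0$ and $m_k$ backwards. Write $\sigma_k=s(b_k)\chi(r_k)$ and $a_k=\delta_k\sigma_k$. We require

$$r_k-r_{k+1}=\delta_kb_k\Phi'(r_k),\qquad2\Phi(r_{k+1})(b_{k+1}-b_k)=a_km_k,\tag{3}$$

$$0\le m_k\le\min\big\{(1-\varepsilon)a_k,\ \varepsilon^2b_{k+1}/\sqrt H\big\},\tag{4}$$

with $m_k$ equal to this minimum whenever $b_k>0$.

To see that this is possible, treat $r_k\ge r_{k+1}$ as a variable. Define $b_k$ by the first equation of (3), and let $m_k$ be the minimum in (4). Then $b_k+a_km_k/(2\Phi(r_{k+1}))$ is continuous in $r_k$ and tends to infinity.

- If its value at $r_k=r_{k+1}$ is at most $b_{k+1}$, the intermediate value theorem gives a solution.
- Otherwise, take $r_k=r_{k+1}$ and $b_k=0$, and decrease $m_k$ until (3) holds.

The sequence $b_k$ is nondecreasing and $r_k$ is nonincreasing. Also, $b_{k+1}>0$ implies $m_k>0$.

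For a pair $l<k$, write

$$P=\sum_{j=l}^{k-1}a_jm_j,\qquad Q_j=\sum_{i=l}^{j-1}m_i^2,\qquad\Delta r=r_l-r_k.$$

By (3), $P$ and $b_k-b_l$ are within constant factors of each other, so $P=O(\bar b)$. If $l\le j\le k\le l+H$, then (4) gives

$$Q_j\le\min\{(1-\varepsilon)P,\ \varepsilon^4b_j^2\}.\tag{5}$$

**Lemma 10.** *If $l<k\le l+H$, then*

$$\Delta r=O\big(\varepsilon^2\sqrt{P/\bar b}\big)=O(\varepsilon^2),\qquad\sum_{j=l}^{k-1}\delta_jQ_j=O(\varepsilon^2P).\tag{6}$$

*Moreover, $r_0\le1$ if $\kappa$ is large enough.*

**Proof.** Steps with $b_j=0$ contribute to neither quantity in (6). Call any other step *short* if $m_j=(1-\varepsilon)a_j$, and *long* otherwise.

In both models, $b/s(b)\le\sqrt{b/\bar b}\cdot\bar b/s(\bar b)$ for $0<b\le\bar b$. Hence (2) implies

$$\delta_jb_j=\frac{a_jb_j}{s(b_j)\chi(r_j)}=O\Big(\varepsilon^4\sqrt{b_j/\bar b}\;\frac{a_j}{\sqrt H}\Big).\tag{7}$$

For short steps, $a_j^2\le2a_jm_j$. Applying Cauchy–Schwarz to at most $H$ terms gives

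$$\sum_{\text{short}}\delta_jb_j=O(\varepsilon^4\sqrt P).\tag{8}$$

For long steps, $a_j/\sqrt H=O\big((b_{j+1}-b_j)/(\varepsilon^2b_{j+1})\big)$. Since $\sqrt{b_j}\,(b_{j+1}-b_j)/b_{j+1}\le2(\sqrt{b_{j+1}}-\sqrt{b_j})$, the sum of (7) telescopes:

$$\sum_{\text{long}}\delta_jb_j=O\Big(\varepsilon^2\,\frac{\sqrt{b_k}-\sqrt{b_l}}{\sqrt{\bar b}}\Big)=O\big(\varepsilon^2\sqrt{P/\bar b}\big).\tag{9}$$

Estimate (9) does not require $k-l\le H$. Together, (8) and (9) bound $\Delta r$.

For the second part of (6), short steps satisfy $Q_j\le\varepsilon^2b_j\sqrt P$ by (5). By (8), they contribute $O(\varepsilon^6P)$. For long steps, (5) and (7) give $\delta_jQ_j\le\varepsilon^4\delta_jb_j^2=O(\varepsilon^6a_jm_j)$, which also sums to $O(\varepsilon^6P)$.

It remains to bound $r_0$. Each step has $r_j-r_{j+1}=O(\varepsilon^2)$. For a short step, the Lipschitz properties and (3) therefore give

$$\Psi(r_j)-\Psi(r_{j+1})=(1+O(\varepsilon^2))\frac{b_j}{s(b_j)}\frac{a_j}{\sqrt{\Phi(r_{j+1})}}=(1+O(\varepsilon))\frac{b_j}{s(b_j)}\sqrt{2(b_{j+1}-b_j)}.$$

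By (9), all long steps together contribute $O(\varepsilon^2)$ to $\Psi(r_0)$. As $b/s(b)$ is nondecreasing, Cauchy–Schwarz yields

$$\Psi(r_0)\le(1+O(\varepsilon))\Big(2N\int_0^{\bar b}\frac{b^2}{s(b)^2}\,db\Big)^{1/2}+O(\varepsilon^2).$$

The hidden constants do not depend on $\kappa$. For $\kappa$ large enough, (2) gives $\Psi(r_0)\le\Psi(1)$, and so $r_0\le1$. ∎

### B.4. A trajectory that is convex on every window

We work in $\mathbb R\times\mathbb R^n$ with $n>N$, identify $\xi\in\mathbb R^n$ with $(0,\xi)$, and put $x_\star=(-\varepsilon,0)$. Given orthonormal vectors $\xi_0,\xi_1,\dots$ in $\mathbb R^n$, set $u_0=v_0=0$ and

$$u_{k+1}=u_k-\delta_kv_k+a_k\xi_k,\qquad v_{k+1}=(1-\lambda_k)v_k+m_k\xi_k,\qquad\lambda_k=\frac{m_k^2}{\varepsilon^2b_{k+1}^2}\le\frac{\varepsilon^2}H,$$

with $\lambda_k=0$ when $b_{k+1}=0$. The factor $1-\lambda_k$ makes old gradient components fade. Define

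$$\gamma_k=b_k\Phi'(r_k),\qquad D_k=\sum_{j<k}\delta_j\|v_j\|^2,$$

$$x_k=(r_k,u_k),\qquad g_k=(\gamma_k,v_k),\qquad F_k=b_k\Phi(r_k)-D_k.$$

Then $\|x_0-x_\star\|\le R$ and

$$x_{k+1}=x_k-\delta_k(g_k-\sigma_k\xi_k).\tag{10}$$

We will use three bounds:

$$\|v_k\|\le\varepsilon b_k,\qquad D_k=O(\varepsilon^2b_k),\qquad\langle v_k;u_k\rangle\ge-D_k.\tag{11}$$

The first follows by induction, since $\|v_{k+1}\|^2\le(1-\lambda_k)\varepsilon^2b_{k+1}^2+m_k^2=\varepsilon^2b_{k+1}^2$. The second follows from the first and $\sum_j\delta_jb_j=O(r_0-r_N)=O(1)$. The third follows by induction from

$$\langle v_{k+1};u_{k+1}\rangle=(1-\lambda_k)\big(\langle v_k;u_k\rangle-\delta_k\|v_k\|^2\big)+a_km_k.$$

Set $\hat\sigma_k=0$ under (Var) and $\hat\sigma_k=\sigma_k$ under (Int). For a unit vector $\xi\in\mathbb R^n$ orthogonal to $\xi_0,\dots,\xi_{k-1}$, define

$$T_k^\xi=(x_k,\ g_k-\hat\sigma_k\xi,\ F_k),\qquad T_\star=(x_\star,0,0).$$

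**Lemma 11.** *For small enough $\varepsilon$, the triple $T_k^\xi$ is compatible with:*

*(a) $T_\star$;*

*(b) the triple obtained by replacing $\xi_{k-1}$ with a different unit vector $\xi'$ orthogonal to $\xi_0,\dots,\xi_{k-2},\xi$;*

*(c) $T_l^\xi$, whenever $l<k\le l+H$.*

**Proof.** If $b_k=0$, all these triples are null. Assume $b_k>0$. All points involved are orthogonal to $\xi$, so the shifts by $\xi$ affect only the squared norms in $\Gamma$.

*(a)* We have $\|g_k\|^2=O(\varepsilon^2b_k)$ and $\frac12\hat\sigma_k^2=(1-\varepsilon)\theta b_k\Phi(r_k)$, where $\theta=\theta(r_k)\in[0,1]$. By (11) and $r\Phi'=(1+\theta)\Phi$,

$$\Gamma_{k\star}\ge\varepsilon b_k\Phi(r_k)-O(\varepsilon^2b_k),$$

$$\Gamma_{\star k}\ge\varepsilon\gamma_k+\theta b_k\Phi(r_k)-\tfrac12\hat\sigma_k^2-O(\varepsilon^2b_k)\ge\varepsilon\gamma_k-O(\varepsilon^2b_k).$$

Both are positive.

*(b)* Both values of $\Gamma$ equal $\frac12m_{k-1}(a_{k-1}-m_{k-1})\|\xi_{k-1}-\xi'\|^2>0$.

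*(c)* Here $P>0$. Sums run over $l\le j<k$. We bound the linear terms of $\Gamma$ first, then the squared gradient difference.

*Linear terms.* Put $J=\sum_jb_j(\Phi(r_j)-\Phi(r_{j+1}))$. By (3), $F_k-F_l=P/2-J-\sum_j\delta_j\|v_j\|^2$. Hence

$$F_k-F_l-\langle g_l;x_k-x_l\rangle=\tfrac P2+(\gamma_l\Delta r-J)+\sum_j\delta_j\langle v_l-v_j;v_j\rangle,\tag{12}$$

$$F_l-F_k-\langle g_k;x_l-x_k\rangle=-\tfrac P2+(J-\gamma_k\Delta r)+\sum_ja_j\langle v_k;\xi_j\rangle+\sum_j\delta_j\langle v_j-v_k;v_j\rangle.\tag{13}$$

Since $\Phi'$ is Lipschitz, both terms in parentheses are $O(P\Delta r+\bar b(\Delta r)^2)$. This is $O(\varepsilon^2P)$ by (6).

For $l\le j\le k$, write $v_j=\alpha_jv_l+y_j$, where $\alpha_j=\prod_{i=l}^{j-1}(1-\lambda_i)$, $y_j\perp v_l$ and $\|y_j\|^2\le Q_j$. This gives $\langle v_l-v_j;v_j\rangle\ge-Q_j$. The same decomposition started at $j$ gives $\langle v_j-v_k;v_j\rangle\ge0$. Finally, $\sum_j\lambda_j\le\varepsilon^2$ implies $\langle v_k;\xi_j\rangle\ge(1-\varepsilon^2)m_j$. With (6), both (12) and (13) are at least

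$$\big(\tfrac12-O(\varepsilon^2)\big)P.\tag{14}$$

*Gradient difference.* The radial part satisfies $(\gamma_k-\gamma_l)^2=O(P^2+\bar b^2(\Delta r)^2)=O(\varepsilon^2P)$. Next,

$$\|v_k-v_l\|^2\le Q_k+\Big(\sum_j\lambda_j\Big)^2\varepsilon^2b_l^2\le(1+\varepsilon^2)Q_k,$$

because $\lambda_j\varepsilon^2b_l^2\le m_j^2$.

Let $\omega=(b_k-b_l)/b_k\in(0,1]$. Under (Int), (6) gives

$$\sigma_k-\sigma_l=\chi(r_k)\big(s(b_k)-s(b_l)\big)+O(\varepsilon^2\sqrt P).$$

We have $\chi^2\le2\Phi$ and $(\sqrt{b_k}-\sqrt{b_l})^2\le\omega(b_k-b_l)$. Also $2\Phi(r_k)(b_k-b_l)\le P$, since $\Phi$ is increasing. So, in both models,

$$(\hat\sigma_k-\hat\sigma_l)^2\le(1-\varepsilon)\omega P+O(\varepsilon^2P).$$

The squared distance between the gradients of $T_k^\xi$ and $T_l^\xi$ is therefore at most

$$Q_k+(1-\varepsilon)\omega P+O(\varepsilon^2P).$$

If $\omega\le\varepsilon^2$, use $Q_k\le(1-\varepsilon)P$. If $\omega>\varepsilon^2$, use $Q_k\le\varepsilon^4b_k\le\varepsilon^2(b_k-b_l)=O(\varepsilon^2P)$. In either case the squared distance is at most $(1-\varepsilon+O(\varepsilon^2))P$.

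Together with (14), this shows that $\Gamma_{kl}$ and $\Gamma_{lk}$ are at least $(\varepsilon/2-O(\varepsilon^2))P>0$. ∎

### B.5. The sequence of problems

Let $I$ consist of the $2n$ signed canonical basis vectors of $\mathbb R^n$, and let $\xi_k$ be the index drawn at step $k$. Call $\xi\in I$ *fresh at time $k$* if it is orthogonal to $\xi_0,\dots,\xi_{k-1}$.

If a drawn index is not fresh, we keep the current problem for the rest of the run. As long as all drawn indices have been fresh, we define $\mathcal P_k$ as follows.

**Under (Var).** The triples do not depend on $\xi$. Apply Lemma 9 to the list formed by:

- $T_\star$;
- $T_l$ for $\max(k-h,0)\le l\le k$;
- if $k<N$, the triples $T_{k+1}$ corresponding to all fresh choices of $\xi_k$.

These triples are pairwise compatible by Lemma 11. Call the resulting function $f^{(k)}$. The oracle returns the gradient of $f^{(k)}-\sigma\langle\xi;\cdot\rangle$, so the noise is additive and centered, with variance $\sigma^2$.

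**Under (Int).** For each fresh $\xi$, apply Lemma 9 to the same list with superscript $\xi$, keeping only the choices of $\xi_k$ that are orthogonal to $\xi$. This defines the component $f_\xi^{(k)}$. For each non-fresh $\xi$, put $f_\xi^{(k)}=f_\xi^{(k-1)}$. Every component belongs to $\mathcal F_1$ and vanishes near $x_\star$. It is therefore nonnegative, and (Int) holds.

In both models, (10) shows that SGD follows the trajectory of B.4 while the drawn indices are fresh. Any function that changes between times $k$ and $k+1$ is prescribed, at both times, by the same triples at $x_\star$ and on the window of $x_{0:k+1}$. By Lemma 9, its two versions coincide near those points. So Proposition 2 applies.

All drawn indices are fresh with probability at least $1-N^2/n$. On that event, $f^{(N)}(x_N)\ge(1-N/n)F_N$. Otherwise, $f^{(N)}(x_N)\ge0=f_\star$. Letting $n\to\infty$, every certificate has value at least

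$$F_N\ge(1-O(\varepsilon^2))\,\bar b\,\Phi(\rho).$$

Solving (2) with (1) gives

$$\bar b\ge(1-O(\varepsilon))\cdot\begin{cases}\min\big\{(3\sigma^2/(8N))^{1/3},\ \varepsilon^4\sigma/\sqrt H,\ \varepsilon^4\big\}&\text{under (Var)},\\[3pt] \min\big\{(2N)^{-1/2},\ \varepsilon^8/H\big\}&\text{under (Int)}.\end{cases}$$

Now $\frac9{16}(3/8)^{1/3}=C_{\rm var}$ and $\frac12e^{-\pi/\sqrt{12}}/\sqrt2=C_{\rm int}$. Undoing the scaling $R=1+\varepsilon$ costs a factor of at most $(1+\varepsilon)^2$. Replacing $\varepsilon$ by a small constant multiple of itself proves both theorems. ∎

## Appendix C. Proofs of Theorems 4 and 6

### C.1. One step of the method

**Lemma 12.** *Let $0\le d_k\le d_{k+1}$ and $c_k\ge c_{k+1}\ge0$ satisfy*

$$\delta_k^2(d_{k+1}+c_{k+1})\ \le\ d_{k+1}-d_k\ \le\ c_{k+1}\delta_k+\sqrt{2d_{k+1}\delta_k(c_k-c_{k+1})}.\tag{15}$$

*Then (Pot) satisfies property 3 of Definition 1, with $e_k=\frac12\sigma^2\delta_k^2(d_{k+1}+c_{k+1})$ under (Var) and $e_k=0$ under (Int).*

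**Proof.** Write $g=f'(x_k)$, $y=x_k-x_\star$ and $V=\mathbb E_i\|G(x_k;i)\|^2$. Let $Z=\|g\|^2$ under (Var) and $Z=V$ under (Int). We use two inequalities:

- smoothness, with weight $d_{k+1}$:
$$\mathbb Ef(x_{k+1})\le f(x_k)-\delta_k\|g\|^2+\tfrac12\delta_k^2V;$$
- smoothness and convexity between $x_k$ and $x_\star$, applied to $f$ or averaged over the $f_i$, with weight $d_{k+1}-d_k$:
$$f(x_k)-f_\star\le\langle g;y\rangle-\tfrac12Z.$$

After expanding $\mathbb E\|x_{k+1}-x_\star\|^2$, we obtain

$$\begin{aligned}\mathbb E\phi_{k+1}-\phi_k\le{}&(d_{k+1}-d_k-c_{k+1}\delta_k)\langle g;y\rangle-d_{k+1}\delta_k\|g\|^2-\tfrac12(c_k-c_{k+1})\|y\|^2\\&+\tfrac12\delta_k^2(d_{k+1}+c_{k+1})V-\tfrac12(d_{k+1}-d_k)Z.\end{aligned}$$

The first line of the right-hand side is nonpositive, by the right inequality of (15) and $0\le\langle g;y\rangle\le\|g\|\|y\|$. By the left inequality, the second line is at most $\frac12\delta_k^2(d_{k+1}+c_{k+1})(V-Z)\le e_k$. ∎

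### C.2. Continuous profiles

In each model we give functions $\bar d,\bar c,\bar\delta$ that are smooth on $(0,1]$, with $\bar d,\bar c$ continuous at $0$. They satisfy $\bar d(0)=0$, $\bar d(1)=1$, $\bar c(1)=0$, $\bar d'>0$, $\bar c'\le0$, $\bar\delta>0$ and

$$\bar d'=\bar c\,\bar\delta+\sqrt{-2\bar c'\,\bar d\,\bar\delta}.\tag{16}$$

**Under (Var).** Take

$$\bar\delta(t)=(4-t)t^{-1/3},\qquad\bar d(t)=\frac{9t^{2/3}}{(4-t)^2},\qquad\bar c(t)=\frac{24(1-t)}{(4-t)^4}.$$

Then $\bar d'-\bar c\bar\delta=4\bar d/(4-t)$ and $\bar c'=-72t/(4-t)^5$, which give (16). We also have $\bar d\bar\delta^2=9$ and $\bar c(0)=3/32$.

**Under (Int).** Put $t=2(1-\theta)/w$, which decreases from $1$ to $0$ on $[1/3,1]$. With $p=(3\theta-1)/(1+\theta)\in[0,1]$, take

$$\bar\delta=\sqrt{\frac{w}{4\theta(1-\theta)}},\qquad\bar d=\sqrt{\frac{1-\theta}{2\theta}}\,\frac{K(1/3)}{K(\theta)},\qquad\bar c=p\,\bar d\,\bar\delta=\frac{p\sqrt w}{\sqrt8\,\theta}\,\frac{K(1/3)}{K(\theta)}.$$

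Differentiation gives

$$\frac{d\log\bar d}{d\theta}=-\frac q{2\theta(1-\theta)w}=\bar\delta^2\frac{dt}{d\theta},$$

$$\frac{d\log\bar c}{d\theta}=\frac{(1-\theta)q}{\theta(1+\theta)(3\theta-1)w}=-\frac{(1-p)^2}{2p}\,\bar\delta^2\frac{dt}{d\theta}.$$

In terms of $t$, these read $\bar d'=\bar d\bar\delta^2$ and $-2\bar c'=(1-p)^2\bar d\bar\delta^3$, which give (16). Here $\bar c(0)=K(1/3)/\sqrt2=2C_{\rm int}$.

### C.3. Discretization

Fix $\varepsilon\in(0,1/4)$. Choose $t_0\in(0,\varepsilon]$ with $\bar d(t_0)\le\varepsilon$ and $2\bar d(t_0)^2\le\varepsilon\bar c(t_0)^2$. Let $M=\lceil\varepsilon N\rceil$ and $\mu=(1-t_0)/(N-M)$, so that $1\le\mu N\le1+O(\varepsilon)$ for large $N$. Set

$$\eta=\Big(\frac{R^2\mu^2}{192\sigma^2}\Big)^{1/3}\ \text{under (Var)},\qquad\eta=\sqrt\mu\ \text{under (Int)}.$$

In both cases $\mu/\eta\to0$. The ratio $\eta^2/\mu$ tends to $0$ under (Var) and equals $1$ under (Int).

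**Main phase.** For $k\ge M$, let $t=t_0+(k-M)\mu$ and

$$d_k=\bar d(t),\qquad c_k=(1+2\varepsilon)\frac\mu\eta\,\bar c(t),\qquad\delta_k=(1-\varepsilon)\eta\,\bar\delta(t).$$

Put $\nu=(1+2\varepsilon)(1-\varepsilon)>1$. After division by $\mu$, the three members of (15) are, up to errors that are uniformly $o(1)$,

$$(1-\varepsilon)^2\frac{\eta^2}\mu\,\bar d\bar\delta^2,\qquad\bar d',\qquad\nu\bar c\bar\delta+\sqrt{-2\nu\bar c'\bar d\bar\delta}.$$

The first is $o(1)$ under (Var) and equals $(1-\varepsilon)^2\bar d'$ under (Int). The third is at least $\sqrt\nu\,\bar d'$ by (16). Since $\bar d'$ has a positive minimum on $[t_0,1]$, (15) holds for large $N$.

**Initial phase.** For $k<M$, let $c_k=c_M$, $d_k=kd_M/M$ and $\delta_k=d_M/(Mc_M)$. The right inequality of (15) is then an equality. For large $N$ we have $c_M\le d_M$. Using $M\mu\ge\varepsilon$ and the choice of $t_0$,

$$\delta_k^2(d_{k+1}+c_{k+1})\le\frac{d_M}M\cdot\frac{2d_M^2}{Mc_M^2}\le\frac{d_M}M\cdot\frac{\eta^2}\mu\le\frac{d_M}M.$$

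This is the left inequality. Under (Var), it also gives $\sum_{k<M}e_k\le\varepsilon\sigma^2\eta^2/(2\mu)$.

**Value of the certificate.** Since $d_0=0$ and $d_N=1$, the value is $c_0R^2/2+\sum_ke_k$. Under (Int), it is at most $(1+2\varepsilon)C_{\rm int}R^2\sqrt\mu$.

Under (Var), the main phase has at most $1/\mu$ steps, each with $e_k\le(9+o(1))\sigma^2\eta^2/2$. For large $N$, the value is therefore at most

$$(1+O(\varepsilon))\Big(\frac{3R^2\mu}{64\eta}+\frac{9\sigma^2\eta^2}{2\mu}\Big)=(1+O(\varepsilon))\,C_{\rm var}(\sigma^2R^4\mu)^{1/3}.$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves both theorems. ∎

## Appendix D. Proof of Proposition 7

Write $\Delta_k=f(x_k)-f_\star$. Both models satisfy $\mathbb E_i\|G(x_k;i)\|^2\le\sigma^2+2\Delta_k$, with $\sigma=0$ under (Int). For $0<\delta\le1/4$ and $j=N-k$, define

$$\delta_k=\frac{\delta j}N,\qquad c_k=\frac{4N}{\delta(j+1)^2},\qquad d_k=1+\frac{4\delta j}N,\qquad\tau_k=\frac{4(1-\delta_k)}{jd_{k+1}+4},$$

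where $\delta_k$ and $\tau_k$ are used only for $k<N$. Then $1\ge\tau_k\ge3/(2j+4)\ge1/(j+1)$, so $c_{k+1}(1-\tau_k)^2\le c_k$.

Starting from $z_0=x_\star$ and $S_0=0$, set

$$z_{k+1}=(1-\tau_k)z_k+\tau_kx_k,\qquad S_{k+1}=(1-\tau_k)S_k+\tau_k\Delta_k,$$

$$\psi_k=d_kS_k+\tfrac{c_k}2\|x_k-z_k\|^2.$$

The map $\psi_k$ is $h$-local because $h\ge N$. Convexity gives $f(z_k)-f_\star\le S_k$, and hence $\langle f'(x_k);x_k-z_k\rangle\ge\Delta_k-S_k$. Since $x_{k+1}-z_{k+1}=(1-\tau_k)(x_k-z_k)-\delta_kG(x_k;i_k)$,

$$\begin{aligned}\mathbb E\psi_{k+1}\le{}&(d_{k+1}+c_{k+1}\delta_k^2)S_k+\tfrac{c_k}2\|x_k-z_k\|^2+\tfrac12c_{k+1}\delta_k^2\sigma^2\\&+\big[d_{k+1}\tau_k-c_{k+1}\delta_k(1-\tau_k-\delta_k)\big](\Delta_k-S_k).\end{aligned}$$

We have $c_{k+1}\delta_k=4/j$, so the bracket vanishes. We also have $c_{k+1}\delta_k^2=4\delta/N=d_k-d_{k+1}$. Thus $\mathbb E\psi_{k+1}\le\psi_k+2\delta\sigma^2/N$.

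At the final iterate,

$$\Delta_N\le S_N+\tfrac14\|f'(x_N)\|^2+\|x_N-z_N\|^2\le\psi_N+\tfrac12\Delta_N.$$

So $\phi_k=2\psi_k$ is a certificate, with value at most $4R^2/(\delta N)+4\delta\sigma^2$. Taking $\delta=\min\{1/4,R/(\sigma\sqrt N)\}$, or $\delta=1/4$ when $\sigma=0$, gives the claim. ∎

The same computation holds with $f(z_k)-f_\star$ in place of $S_k$, because convexity turns the recursion for $S_{k+1}$ into an upper bound. This is the potential with one auxiliary point mentioned in Section 6.
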